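\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}\newcommand{\cF}{\mathcal F}\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\X}{\mathbb X}\newcommand{\Y}{\mathbb Y}\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}\newcommand{\Pb}{\mathbb P}
\newcommand{\Reg}{\mathrm{Reg}}\newcommand{\bReg}{\overline{\mathrm{Reg}}}
\newcommand{\solar}{\mathrm{SOLAR}}

\title{Universal Regression over General Function Classes:\\ Duality, Entropy and Undecidability}
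\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when online regression with adversarial responses is possible for a given function class and a given instance process. The process is arbitrary, and the class only satisfies a standard measurability condition. The answer rests on an infinite-horizon minimax theorem. For any bounded loss that is continuous on a compact prediction space, the best asymptotic regret that one rule can guarantee against every comparator is the supremum over priors of the Bayesian value. For classification and bounded real regression, we deduce that a process is learnable if and only if every prior on the class has sublinear empirical entropy along it. We then study \emph{optimistically universal} rules, which must succeed under all learnable processes. For every class and every distribution over learnable processes, one rule competes with each comparator under almost every process. For closed binary classes on a countable domain, a causal entropy condition decides whether an optimistically universal rule exists. In contrast, we give an explicit $G_\delta$ class on a countable domain for which this question is independent of ZFC. This rules out a characterization by infinite trees for general Borel classes.
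\end{abstract}

\section{Introduction}

\subsection{Motivation and background}
In online regression, a learner sees an instance $X_t$, makes a prediction $\hat Y_t$, and then sees a response $Y_t$. Whatever the responses, its long-run average loss should not exceed that of any fixed function in a class $\cF$. This requires an assumption, and the best understood cases place it entirely on one side. Either $\cF$ is small and the instances are arbitrary \cite{Lit88,BPS09,BHM21}, or $\cF$ contains all measurable functions and the instances are regular, for example i.i.d. \cite{Sto77}. We ask which \emph{pairs} of a class and a process allow learning.

\subsection{Optimistic universal learning}
Following Hanneke \cite{Han21}, call a process learnable if some rule, which may depend on its law, is consistent under it. His program asks two questions. Which processes are learnable? Is there an optimistically universal rule, that is, a single rule consistent under all of them?

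\subsection{Related works in universal learning}
For the class of all measurable functions, both questions were answered by Blanchard \cite{Bla22} for noiseless responses and, after \cite{Han22}, by Blanchard and Jaillet \cite{BJ23} for adversarial responses. For compact value spaces, the learnable processes are those that visit $o(T)$ cells of every countable measurable partition by time $T$, almost surely (Condition SMV), and an optimistically universal rule exists. The paper \cite{BJ23} is our starting point. With bandit feedback and adversarial rewards, such rules need not exist \cite{BHJ23}.

The closest work on general classes is by Hanneke and Wang \cite{HW24}. For binary labels, they characterize by infinite trees the classes for which \emph{all} processes are learnable, and those for which one rule handles all processes. The first result was extended to countably many labels in \cite{HW26}. For the remaining classes, their conditions require a countable list of prediction algorithms such that one of the first $e^{o(T)}$ nearly reproduces the labels. This reduces the existence of a learner to the existence of other algorithms. It does not give a test like SMV, whose failure exhibits an obstruction. Lu \cite{Lu26} characterizes the classes learnable with finitely many mistakes on every sequence.

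\subsection{Related works on duality, dimension and undecidability}
At a fixed horizon, minimax duality is a standard tool in online learning, including for constrained adversaries \cite{RST11}. It concerns regret that is uniform over the class, and such regret is already linear for all measurable functions under non-atomic i.i.d.\ instances. For asymptotic log-loss prediction, Ryabko \cite{Rya20} shows that a mixture predictor attains the minimax loss.

For a deterministic process and finitely many labels, our entropy criterion is essentially a combination of the betting characterization of packing dimension \cite{AHLM07} and its variational principle \cite{JP95,FH12}. Our tree construction of priors is inspired by the latter works. Random processes need a different argument, because a process can be learnable while almost none of its sample paths is.

Independence from ZFC is known for other learning problems \cite{BHMSY19,BMM26}. Our example is close in spirit to Slaman's co-analytic set of full dimension in the constructible universe \cite{Sla22}.

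\subsection{Contributions}

\subsubsection{Learnable processes}
We prove that a consistent rule exists if and only if each prior admits one (Theorem~\ref{thm:minimax}). The same duality gives the exact optimal constant at every regret rate above $\sqrt{T\log T}$. It holds for a single process and for many families of processes, and the loss need not be symmetric or metric. For the usual classification and regression losses, it yields a necessary and sufficient entropy condition for every pair of a class and a process (Theorem~\ref{thm:entropy}).

\subsubsection{Optimistically universal rules}
Optimistic learning is always possible for almost every process (Corollary~\ref{cor:mix}). For $F_\sigma$ binary classes on countable domains, we characterize when it is possible for every process (Theorem~\ref{thm:causal}). For an explicit $G_\delta$ class, the usual axioms do not decide the question (Theorem~\ref{thm:zfc}).

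\subsection{Organization of the paper}
Sections~\ref{sec:setup} and~\ref{sec:main} contain the definitions and results. Sections~\ref{sec:minimax}, \ref{sec:entropy} and~\ref{sec:optimistic} give the constructions for the minimax theorem, the entropy criterion and optimistic rules. Section~\ref{sec:open} lists open questions. Complete proofs are in the appendices.

\section{Formal setup}\label{sec:setup}

\subsection{Spaces and losses}
Instances and responses lie in Polish spaces $\cX$ and $\cY$. Predictions lie in a compact metric space $(\cA,\rho)$. The loss $\ell:\cA\times\cY\to[0,1]$ is Borel, and continuous in its first argument. This includes classification with countably many labels, by taking $\cA=\N\cup\{\infty\}$.

We call the following losses \emph{standard}. To each we attach a \emph{reference noise} $\Phi(a,U)$, a random response for which $a$ is the best prediction.
\begin{itemize}
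\item $\cA=\cY$ is finite and $\ell=\rho$ is the 0-1 loss. Here $\Phi(a,U)=a$, so there is no noise.
\item $\cA=\cY=[0,1]$ and $\ell(a,y)=|a-y|^\alpha$ with $\alpha>1$. Here $U$ is uniform on $[0,1]$ and $\Phi(a,U)=\mathbf 1\{U<b(a)\}$, where $b(a)=a^{\alpha-1}/(a^{\alpha-1}+(1-a)^{\alpha-1})$.
\item $\cA=\cY=[0,1]$ and $\ell(a,y)=|a-y|$. Here $U$ consists of a fair coin and an independent uniform variable $U'$. The response is $\mathbf 1\{U'<a\}$ on heads and $U'$ on tails.
\end{itemize}

\subsection{Online learning on adversarial responses}
A \emph{rule} $A$ predicts $\hat Y_t=A_t(X_{\le t},Y_{<t},S_{\le t})$, where $A_t$ is Borel and the seeds $S_t$ are i.i.d.\ uniform. It is \emph{mixed} if it uses only the current seed $S_t$. \emph{Adversarial responses} for a process $\X=(X_t)_{t\ge1}$ are any process $\Y$ such that each $S_t$ is independent of $(\X,Y_{\le t},S_{<t})$. As in \cite{BJ23}, they may depend on all of $\X$ and on past seeds. The regret against $f:\cX\to\cA$ is
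\[
\Reg_T(A,f)=\sum_{t=1}^T\big(\ell(\hat Y_t,Y_t)-\ell(f(X_t),Y_t)\big).
\]
For a mixed rule, the \emph{mean regret} $\bReg_T$ is obtained by averaging the $t$-th term over $S_t$. It is a function of the data alone. Azuma's inequality and the Borel--Cantelli lemma give
\begin{equation}\label{eq:azuma}
|\Reg_T-\bReg_T|=O(\sqrt{T\log T})\quad(a.s.).
\end{equation}

\subsection{Function classes and priors}
Let $\cF$ be a nonempty class of Borel functions from $\cX$ to $\cA$. A \emph{Borel family in $\cF$} is a Borel map $(\omega,x)\mapsto f_\omega(x)$, with $\omega$ in a Polish space and every $f_\omega\in\cF$. A \emph{prior} is a Borel family together with a probability $\pi$ on its index space. We write $F=f_\omega$ for $\omega\sim\pi$.

\begin{definition}
The class $\cF$ is \emph{admissible} if, for every probability $\mu$ on $\cX$, some Borel family in $\cF$ contains a $\mu$-a.e.\ version of every member of $\cF$.
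\end{definition}

All classes below are admissible. This covers every class with a Borel parametrization, which is the usual assumption \cite{BHM21}, and in particular Borel subsets of $\cA^\cX$ for countable $\cX$. It also covers the class of all measurable functions. Indeed, take a sequence $(g_i)$ dense for convergence in $\mu$-probability. For $\omega\in\N^\N$, let $f_\omega$ be $\lim_n g_{\omega_n}$ where this limit exists, and a fixed value elsewhere.

\subsection{Families of processes}
We identify a process with its law $P$, and write $P^{(t)}$ for the law of its first $t$ terms. Let $D(P,P')=\sum_t2^{-t}\|P^{(t)}-P'^{(t)}\|_{TV}$. A family $\cP$ is \emph{analytic} if it is the image of a nonempty Polish space under a $D$-continuous map. Examples are any single process, any nonempty Borel family on a countable $\cX$, and the processes whose conditional densities with respect to a given probability are bounded by a given constant.

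\begin{definition}
A \emph{Bayesian environment} on $(\cP,\cF)$ is a prior together with a Markov kernel $\omega\mapsto Q_\omega$, where $Q_\omega$ is a law of $(\X,\Y)$ whose instance marginal lies in $\cP$. One draws $\omega\sim\pi$ and then $(\X,\Y)\sim Q_\omega$, independently of the seeds. The comparator is $F=f_\omega$.
\end{definition}

\subsection{Consistency and optimistic universal learning}
A rule is \emph{consistent} under $\X$ if $\limsup_T\Reg_T(A,f)/T\le0$ almost surely, for every $f\in\cF$ and all adversarial responses. Extending the notation of \cite{BJ23}, let $\solar(\cF)$ be the set of \emph{learnable} processes, those under which some rule is consistent. A rule is \emph{optimistically universal} for $\cF$ if it is consistent under every process in $\solar(\cF)$.

As in \cite{Han21,BJ23}, the comparator is a fixed member of the class. The convention of \cite{HW24} is different: it only requires each finite prefix of labels to be realizable.

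\section{Main results}\label{sec:main}

Fix a rate $r:\N\to[1,\infty)$ with $r(T)/\sqrt{T\log T}\to\infty$, and put $\cL(A,f)=\limsup_T\Reg_T(A,f)/r(T)$. For mixed rules, define $\bar\cL$ in the same way from $\bReg_T$. Outside Theorem~\ref{thm:minimax} and its proof, we take $r(T)=T$.

\begin{theorem}\label{thm:minimax}
Let $\cP$ be analytic, and let $u:[-\infty,\infty]\to[0,1]$ be continuous and nondecreasing. Then
\begin{equation}\label{eq:minimax}
\min_A\ \sup_{P\in\cP,\ \Y,\ f\in\cF}\E\,u(\cL(A,f))\;=\;\sup_{\text{Bayesian environments}}\ \inf_A\ \E\,u(\cL(A,F)),
\end{equation}
where $\Y$ ranges over adversarial responses. The minimum is attained by a mixed rule.
\end{theorem}

Take $u(x)=\min((x-c)_+,1)$. One rule then guarantees $\cL\le c$ almost surely in all cases if and only if this is achievable in each Bayesian environment, by a rule that knows the environment. Thus every asymptotic lower bound is witnessed by a single prior, which defeats all rules at once.

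For one process and a standard loss, the Bayesian problem has an explicit answer. Let $d_T(f,g)=\frac1T\sum_{t\le T}\rho(f(X_t),g(X_t))$. The \emph{empirical entropy} of a prior at $F$ is
\[
e_T(\epsilon)=-\log\pi\{\omega':d_T(f_{\omega'},F)\le\epsilon\}.
\]

\noindent\textbf{Condition SE (Sublinear Entropy):} \textit{For every prior on $\cF$, with $F$ independent of $\X$, and every $\epsilon>0$, we have $e_T(\epsilon)=o(T)$ almost surely.}

\begin{theorem}\label{thm:entropy}
For a standard loss, a class $\cF$ and any process $\X$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\X\in\solar(\cF)$.
\item[(ii)] Condition SE holds.
\item[(iii)] Some rule that is shown the whole sequence $\X$ in advance has $\cL(A,f)\le0$ almost surely for every $f\in\cF$, when $Y_t=\Phi(f(X_t),U_t)$ with $U_t$ i.i.d.\ and independent of $\X$ and the seeds.
\end{enumerate}
\end{theorem}

The quantity $e_T(\epsilon)$ depends on the instances only through their empirical distribution, so no sequential complexity enters the criterion. For the class of all measurable binary functions, SMV amounts to SE for the priors that label the cells of a partition by independent coins (see Lemma~\ref{lem:coins}).

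\begin{corollary}\label{cor:mix}
Consider a standard loss.
\begin{enumerate}
\item[(a)] If, for every $\epsilon>0$, the $\epsilon$-covering number of $(\cF,d_T)$ is $e^{o(T)}$ almost surely, then $\X\in\solar(\cF)$.
\item[(b)] Let $\lambda\mapsto P_\lambda$ be a kernel and $\Lambda$ a probability with $P_\lambda\in\solar(\cF)$ for $\Lambda$-a.e.\ $\lambda$. Then $\int P_\lambda\,d\Lambda\in\solar(\cF)$. Moreover, one rule $A$ has the following property: for every $f\in\cF$ and $\Lambda$-a.e.\ $\lambda$, we have $\cL(A,f)\le0$ almost surely under $P_\lambda$, for all adversarial responses.
\end{enumerate}
\end{corollary}

In particular, a process is learnable whenever almost all its sample paths are. The exceptional set in (b) may depend on $f$ and cannot be removed. For thresholds on $[0,1]$, all processes are learnable, but binary search defeats any single rule \cite{HW24}. The difficulty is that an unknown process can be correlated with the comparator.

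The next condition accounts for this correlation. In a Bayesian environment for binary classification, let
\[
p_t=\Pb\big(F(X_t)=1\mid X_{\le t},F(X_1),\dots,F(X_{t-1})\big),
\]
and let $H$ be the binary entropy function.

\medskip
\noindent\textbf{Condition CE (Causal Entropy):} \textit{In every Bayesian environment on $(\cP,\cF)$, we have $\sum_{t\le T}H(p_t)=o(T)$ almost surely.}

\begin{theorem}\label{thm:causal}
Consider binary classification.
\begin{enumerate}
\item[(a)] One rule is consistent under all processes of an analytic family $\cP$ if and only if $(\cP,\cF)$ satisfies CE.
\item[(b)] Let $\cX$ be countable and let $\cF$ be a countable union of closed subsets of $\{0,1\}^\cX$. Then $\cF$ has an optimistically universal rule if and only if $(\solar(\cF),\cF)$ satisfies CE.
\end{enumerate}
\end{theorem}

Part (b) does not assume that $\solar(\cF)$ is analytic. For countable intersections of open sets, the second question of the program can be undecidable.

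\begin{theorem}\label{thm:zfc}
There are a countable set $\cX$ and a $G_\delta$ class $\cF^\star\subset\{0,1\}^\cX$, with a computable Borel code, such that:
\begin{enumerate}
\item[(a)] if every real is constructible, then $\cF^\star$ has no optimistically universal rule, even for noiseless responses;
\item[(b)] if only countably many reals are constructible, then $\cF^\star$ has an optimistically universal rule.
\end{enumerate}
Hence, if ZFC is consistent, the existence of such a rule for $\cF^\star$ is independent of ZFC.
\end{theorem}

\begin{remark}
Independence alone need not exclude a combinatorial characterization \cite{BMM26}, but here it does. The two hypotheses hold in G\"odel's model $L$ and in a forcing extension of it. By Shoenfield's theorem \cite[Ch.~25]{Jec03}, these models agree on every $\Sigma^1_2$ or $\Pi^1_2$ property of a computable code. So no such property is provably equivalent to optimistic universality for all Borel classes. The absence of an infinite tree subject to Borel requirements, such as a Littlestone or VCL tree, is a $\Pi^1_1$ property.
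\end{remark}

\section{A minimax theorem for asymptotic regret}\label{sec:minimax}

\subsection{Merging rules}
The first lemma is the classical bound for exponential weights \cite{CL06}. The second says that countably many rules can be merged at no asymptotic cost.

\begin{lemma}\label{lem:ew}
Let $\nu$ be a probability on a Polish space of experts $s$, whose predictions are jointly Borel in $s$ and the available data. Let $L_T(s)$ be their cumulative losses, and let $\eta_1\ge\eta_2\ge\dots>0$. Consider the mixed rule that follows at time $t$ an expert drawn with $\nu$-density proportional to $e^{-\eta_tL_{t-1}(s)}$. On any data, for all $T$ and all Borel sets $E$ with $\nu(E)>0$, its mean cumulative loss is at most
\[
\sup_{s\in E}L_T(s)+\frac1{\eta_T}\log\frac1{\nu(E)}+\frac18\sum_{t\le T}\eta_t.
\]
\end{lemma}

\begin{lemma}\label{lem:merge}
Given rules $A^1,A^2,\dots$, there is a mixed rule $A$ such that, for every data sequence, every $f$ and every $k$, we have $\bar\cL(A,f)\le\cL(A^k,f)$ for almost all seeds of $A^k$.
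\end{lemma}

\subsection{A Polish space of environments}
Write $\cP=\{P_\zeta:\zeta\in Z\}$ with $Z$ Polish and $\zeta\mapsto P_\zeta$ continuous. Put $\bar P=\sum_j2^{-j}P_{\zeta_j}$ for a dense sequence $(\zeta_j)$, so that $P_\zeta^{(t)}\ll\bar P^{(t)}$ for all $\zeta$ and $t$. Let $\mu=\sum_t2^{-t}\bar P(X_t\in\cdot)$, and let $(f_\xi)_{\xi\in\Xi}$ be the family that admissibility provides for $\mu$.

By Fubini's theorem, $\xi\mapsto f_\xi$ is Borel into the separable space of functions with convergence in $\mu$-probability. We make it continuous by refining the Polish topology of $\Xi$, without changing its Borel sets \cite[Theorem 13.11]{Kec95}. Since $C(\cA)$ is separable, we can also fix a countable $\cY_0\subset\cY$ whose loss functions $\ell(\cdot,y)$ are uniformly dense among those of $\cY$.

Let $\Theta$ be the set of triples $\theta=(\zeta,\xi,Q)$, where $Q$ is a law on $(\cX\times\cY_0)^\N$ with instance marginal $P_\zeta$. We use the metric $D$ on the last coordinate, and write $f_\theta=f_\xi$ and $Q_\theta=Q$. Under $\E_\theta$, the data have law $Q_\theta$ and are independent of the seeds. Define
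\[
J(A,\theta)=\E_\theta\,u(\cL(A,f_\theta)),\qquad
J_{n,N}(A,\theta)=\E_\theta\,u\Big(\max_{n\le T\le N}\frac{\Reg_T(A,f_\theta)}{r(T)}\Big),\qquad
V=\inf_A\sup_{\theta\in\Theta}J(A,\theta).
\]

\begin{lemma}\label{lem:reduce}
The space $\Theta$ is Polish. The left side of \eqref{eq:minimax} equals $V$ and is attained by a mixed rule.
\end{lemma}

Fix $v<V$. Call $E\subset\Theta$ \emph{easy} if some rule has $J(A,\theta)\le v$ for all $\theta\in E$.

\begin{lemma}\label{lem:finite}
(a) For fixed $n\le N$, the functions $J_{n,N}(A,\cdot)$ are equicontinuous at each point of $\Theta$ as $A$ ranges over all rules.

(b) If $E$ is not easy, then for every $n$ there are $N\ge n$ and a finitely supported probability $\lambda$ on $E$ such that $\int J_{n,N}(A,\theta)\,d\lambda(\theta)>v$ for all rules $A$.
\end{lemma}

\noindent\textbf{Proof sketch of Theorem~\ref{thm:minimax}.} Easy sets are closed under countable unions. Removing all easy open sets therefore leaves a nonempty set that is hard in every neighborhood of each of its points. Lemma~\ref{lem:finite}(b) gives a finite prior on this set that is hard during some window of time. We replace each atom by a nearby finite prior that is hard during a later window. By (a), this barely affects the earlier window. Iterating yields one prior that is hard infinitely often.

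\begin{remark}
Compactness of $\cA$ cannot be dropped. Let $\cA=\cY=\N$, $\ell(a,y)=\mathbf 1\{a<y\}$, $X_t=t$ and $\cF=\N^\N$. Under any prior, some fixed sequence eventually exceeds $F$ almost surely, and predicting it is consistent. But against any given rule we can choose $Y_t=f(t)$ recursively so large that $\Pb(\hat Y_t\ge Y_t)\le2^{-t}$.
\end{remark}

\section{Characterization of learnable processes}\label{sec:entropy}

Theorem~\ref{thm:minimax} reduces the sufficiency of SE to a single prior, where Lemma~\ref{lem:ew} applies. Necessity uses the following bound, in which $d_T$ is viewed as a distance on $\cA^T$.

\begin{lemma}\label{lem:count}
Fix an instance sequence, a prior and $\epsilon,\gamma>0$. Let $\Gamma_T\subset\cA^T$ satisfy $|\Gamma_T|\le e^{\gamma T}$ for large $T$. Then $\pi$-almost surely, for all large $T$, $d_T(F,\Gamma_T)\le\epsilon/2$ implies $e_T(\epsilon)\le2\gamma T$.
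\end{lemma}

\noindent\textbf{Proof sketch of Theorem~\ref{thm:entropy}, (iii)$\Rightarrow$(ii).} Under the reference noise, a consistent rule predicts close to $F(X_t)$ on average. Given the noise variables, it can then simulate all but $o(T)$ of its own responses. Its predictions thus lie in a list of subexponential size that does not depend on $F$, and Lemma~\ref{lem:count} applies.

\medskip
The next lemma connects entropy with visits to a partition.

\begin{lemma}\label{lem:coins}
In binary classification, suppose that $F$ is constant on each of the disjoint sets $C_1,C_2,\dots$, with independent fair values. If $X_{\le T}$ visits $n_T$ of these sets, then $n_T\le\max(4\epsilon T,8e_T(\epsilon))$. If the sets cover $\cX$, then also $e_T(\epsilon)\le n_T\log2$.
\end{lemma}

\section{Optimistically universal learning rules}\label{sec:optimistic}

Labels are binary in this section. We use an asymptotic form of the reduction of \cite{BPS09}; see also \cite{HW24}.

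\begin{lemma}\label{lem:bps}
For every deterministic rule $B$ there is a mixed rule $A$ with the following property. If $B$ makes $o(T)$ mistakes on $(x_t,f(x_t))_{t\ge1}$, then $\bar\cL(A,f)\le0$ on $(x_t,y_t)_{t\ge1}$ for all responses $(y_t)$.
\end{lemma}

\subsection{Countable unions of closed classes}
Let $\cX$ be countable, and let $\cF$ be the increasing union of nonempty compact classes $\cF_i$. For a mixed rule $B$, let $M_T(B,g)$ be its mean number of mistakes up to time $T$ on the responses $g(X_t)$. Let $\cU$ be the set of processes for which some mixed rule $B$ satisfies
\begin{equation}\label{eq:uniform}
\lim_{n\to\infty}\ \sup_{g\in\cF_i}\E\sup_{T\ge n}\frac{M_T(B,g)}T=0\qquad\text{for every }i.
\end{equation}

\begin{lemma}\label{lem:replay}
The family $\cU$ is analytic and contained in $\solar(\cF)$. If a mixed rule is consistent under all processes in $\cU$, then $\cF$ has an optimistically universal rule.
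\end{lemma}

\noindent\textbf{Proof sketch.} We restart the given rule from every finite history and merge the results. If the merged rule fails under a learnable process, we replay a sparse random selection of the periods in which it fails. Mazur's lemma lets us choose this selection so that the replayed process lies in $\cU$, which is a contradiction.

\subsection{A class for which optimistic learning is undecidable}\label{sec:class}
We use two theorems of ZFC \cite[Ch.~25]{Jec03}. The set of constructible binary sequences is lightface $\Sigma^1_2$. Every lightface $\Pi^1_1$ relation contains the graph, again lightface $\Pi^1_1$, of a function with the same domain. Hence there is a lightface $\Pi^1_1$ set $C$ of pairs $z=(\sigma,\tau)$ of binary sequences that is the graph of a function whose domain is the set of constructible $\sigma$. By the normal form for $\Pi^1_1$ sets, there is a closed set $W$, given by a computable tree, such that
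\[
z\notin C\iff(z,w)\in W\text{ for some }w\in\N^\N.
\]
Let $c(z,w)\in\{0,1\}^\N$ interleave $\sigma$, $\tau$ and $0^{w_1}10^{w_2}1\cdots$.

Let $\cT$ be the set of pairs of finite binary words, and let $\cX=\cT\sqcup\N$. Each $z=(\sigma,\tau)$ defines distinct instances
\[
x^z_t=(\sigma_{<t},\tau_{\le\lfloor\sqrt t\rfloor}),\qquad \cT_z=\{x_t^z:t\ge1\}.
\]
Different branches $\cT_z$ have finite intersection. Let $f_z(x^z_t)=\sigma_t$, and let $f_z=0$ outside $\cT_z$. We set
\[
\cF^\star=\{f_z:\text{all }z\}\ \cup\ \{g:g=0\text{ on }\cT\}\ \cup\bigcup_{(z,w)\in W}\{g:g|_\N=c(z,w),\ g=0\text{ on }\cT\setminus\cT_z\}.
\]
The first two sets are compact. The third is relatively closed in the $G_\delta$ set of those $g$ for which $g|_\N$ lies in the range of $c$. So $\cF^\star$ is $G_\delta$, and its description is computable.

\medskip
\noindent\textbf{Proof sketch of Theorem~\ref{thm:zfc}.} If $z\notin C$, the class allows arbitrary labels on $\cT_z$, so learnable processes visit few points of that branch. If $z\in C$, the sequence $x^z$ is learnable, so an optimistic rule must predict the bits of $\sigma$. One rule can do this for countably many sequences $\sigma$, but not for all of them.

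\section{Open research directions}\label{sec:open}

The rule given by Theorem~\ref{thm:minimax} is not explicit, and it would be useful to construct it for particular nonparametric classes. The theorem does not cover unbounded losses, general non-compact value spaces, or families that are not separable in total variation. Because of the last restriction, we do not know an analogue of Theorem~\ref{thm:causal}(b) on uncountable domains. Finally, rules cannot always be merged under bandit feedback \cite{BHJ23}, so the learnable pairs of a policy class and a context process call for a different criterion.

\begin{thebibliography}{BHMSY19}\small
\bibitem[AHLM07]{AHLM07} K. Athreya, J. Hitchcock, J. Lutz and E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. \emph{SIAM J. Comput.}, 2007.
\bibitem[BHMSY19]{BHMSY19} S. Ben-David, P. Hrube\v s, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence}, 2019.
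\bibitem[BMM26]{BMM26} S. Ben-David, F. Mansouri and A. Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737.
\bibitem[BPS09]{BPS09} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem[Bla22]{Bla22} M. Blanchard. Universal online learning: an optimistically universal learning rule. \emph{COLT}, 2022.
\bibitem[BHJ23]{BHJ23} M. Blanchard, S. Hanneke and P. Jaillet. Adversarial rewards in universal learning for contextual bandits. arXiv:2302.07186.
\bibitem[BJ23]{BJ23} M. Blanchard and P. Jaillet. Universal regression with adversarial responses. \emph{Ann. Statist.}, 2023.
\bibitem[BHM+21]{BHM21} O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. \emph{STOC}, 2021.
\bibitem[CL06]{CL06} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge, 2006.
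\bibitem[FH12]{FH12} D.-J. Feng and W. Huang. Variational principles for topological entropies of subsets. \emph{J. Funct. Anal.}, 2012.
\bibitem[Han21]{Han21} S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. \emph{JMLR}, 2021.
\bibitem[Han22]{Han22} S. Hanneke. Universally consistent online learning with arbitrarily dependent responses. \emph{ALT}, 2022.
\bibitem[HW24]{HW24} S. Hanneke and H. Wang. A theory of optimistically universal online learnability for general concept classes. \emph{NeurIPS}, 2024. arXiv:2501.08551.
\bibitem[HW26]{HW26} S. Hanneke and H. Wang. Universal multiclass transductive online learning. \emph{ICML}, 2026. arXiv:2605.30479.
\bibitem[Jec03]{Jec03} T. Jech. \emph{Set Theory}, third edition. Springer, 2003.
\bibitem[JP95]{JP95} H. Joyce and D. Preiss. On the existence of subsets of finite positive packing measure. \emph{Mathematika}, 1995.
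\bibitem[Kec95]{Kec95} A. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem[Lit88]{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound. \emph{Machine Learning}, 1988.
\bibitem[Lu26]{Lu26} Z. Lu. An order-theoretic characterization of consistent inductive inference. arXiv:2609.28551.
\bibitem[RST11]{RST11} A. Rakhlin, K. Sridharan and A. Tewari. Online learning: stochastic, constrained, and smoothed adversaries. \emph{NeurIPS}, 2011.
\bibitem[Rya20]{Rya20} D. Ryabko. \emph{Universal Time-Series Forecasting with Mixture Predictors}. Springer, 2020. arXiv:2010.00297.
\bibitem[Sla22]{Sla22} T. Slaman. On capacitability for co-analytic sets. \emph{New Zealand J. Math.}, 2022.
\bibitem[Sto77]{Sto77} C. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 1977.
\bibitem[Val90]{Val90} M. Valadier. Young measures. In \emph{Methods of Nonconvex Analysis}, Lecture Notes in Math. 1446, 1990.
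\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:minimax}}

\subsection{Proof of Lemma~\ref{lem:ew}}
Let $G_t(\eta)=-\eta^{-1}\log\int e^{-\eta L_t}d\nu$, which is nonincreasing in $\eta$ by Jensen's inequality. Put $\eta_0=\eta_1$. By Hoeffding's lemma, the mean loss at time $t$ is at most
\[
G_t(\eta_t)-G_{t-1}(\eta_t)+\eta_t/8\le G_t(\eta_t)-G_{t-1}(\eta_{t-1})+\eta_t/8.
\]
Sum over $t$, use $G_0=0$, and bound $G_T(\eta_T)$ by restricting the integral to $E$.\qed

\subsection{Proof of Lemma~\ref{lem:merge}}
An expert is an index $k$ together with a seed sequence for $A^k$. Let $\nu$ choose $k$ with probability $2^{-k}$ and the seeds uniformly. Let $A$ be the rule of Lemma~\ref{lem:ew} with $\eta_t=t^{-1/2}$.

Fix the data, $f$ and a real $c<\bar\cL(A,f)$. For each $n$, the experts whose regret is at most $c\,r(T)$ for all $T\ge n$ form a $\nu$-null set. Otherwise Lemma~\ref{lem:ew} would give $\bReg_T(A,f)\le c\,r(T)+O(\sqrt T)$. So almost every expert has $\cL\ge c$. Let $c$ increase to $\bar\cL(A,f)$ along a sequence.\qed

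\subsection{Proof of Lemma~\ref{lem:reduce}}
Consider the laws $Q$ on $(\cX\times\cY_0)^\N$ such that each $Q^{(t)}$ has a density with respect to the product of $\bar P^{(t)}$ and counting measure. Under $D$, they form a separable space because the corresponding $L^1$ spaces are separable. This space is complete by Kolmogorov's extension theorem. The set $\Theta$ is closed in its product with $Z\times\Xi$, and is therefore Polish.

Each $\theta$ describes valid adversarial responses, so no rule has worst-case value below $V$. Merging a minimizing sequence by Lemma~\ref{lem:merge} and using \eqref{eq:azuma}, we get a mixed rule $A$ with $J(A,\theta)\le V$ for all $\theta$.

For general responses, let $Y'_t$ be the first element of $\cY_0$ with $\sup_a|\ell(a,Y_t)-\ell(a,Y'_t)|\le t^{-2}$, and run $A$ on $(\X,\Y')$. The mean regrets computed with $\Y$ and with $\Y'$ differ by at most $4$. Now take any $P\in\cP$, $f\in\cF$ and adversarial $\Y$. Some $\xi$ satisfies $f_\xi(X_t)=f(X_t)$ for all $t$, almost surely. Together with the law of $(\X,\Y')$, it defines a point $\theta\in\Theta$. The mean regret depends only on the data, so by \eqref{eq:azuma} the value of this rule is $J(A,\theta)\le V$.\qed

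\subsection{Proof of Lemma~\ref{lem:finite}}
(a) The function $u$ is uniformly continuous on $\mathbb R$. Let $w_u\le1$ be its modulus of continuity. Since $r\ge1$, every rule satisfies
\[
|J_{n,N}(A,\theta')-J_{n,N}(A,\theta)|\le\|Q^{(N)}_{\theta'}-Q^{(N)}_\theta\|_{TV}+\E_\theta\,w_u\Big(\sum_{t\le N}|\ell(f_{\theta'}(X_t),Y_t)-\ell(f_\theta(X_t),Y_t)|\Big).
\]
As $\theta'\to\theta$, we have $f_{\theta'}(X_t)\to f_\theta(X_t)$ in $Q_\theta$-probability, because the law of $X_t$ is absolutely continuous with respect to $\mu$. By continuity of the loss, the right side tends to $0$.

(b) We first make the set of rules compact. Let $\bar Q=\sum_j2^{-j}Q_{\theta_j}$ for a dense sequence in $\Theta$, so that $Q_\theta^{(t)}\ll\bar Q^{(t)}$ for all $\theta$ and $t$. Let $\mathcal K_t$ be the set of Markov kernels from $(X_{\le t},Y_{<t})$ to $\cA^t$, modulo $\bar Q$-null sets. Give it the weakest topology that makes
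\begin{equation}\label{eq:functional}
q\mapsto\E_{\bar Q}\int\psi(\X,\Y)(a)\,q(da\mid X_{\le t},Y_{<t})
\end{equation}
continuous for all $\psi\in L^1(\bar Q;C(\cA^t))$. Replacing $\psi$ by its conditional expectation given $(X_{\le t},Y_{<t})$ does not change this functional. So this is the weak$^*$ topology on Young measures with values in a compact metric space, in which $\mathcal K_t$ is compact \cite{Val90}.

Call $(q_t)\in\prod_t\mathcal K_t$ a \emph{plan} if the marginal of each $q_t$ on $\cA^{t-1}$ is $q_{t-1}$. These constraints are linear and closed, so the plans form a compact convex set $\mathcal K$. A rule defines a plan, namely the laws of $\hat Y_{\le t}$ for fixed data. Conversely, every plan comes from a rule: disintegrate $q_t$ with respect to its first $t-1$ coordinates, and sample $\hat Y_t$ given the earlier predictions. The quantity $J_{n,N}(A,\theta)$ is the functional \eqref{eq:functional} of $q_N$, with $\psi$ equal to $dQ_\theta^{(N)}/d\bar Q^{(N)}$ times the integrand that defines $J_{n,N}$. It is thus affine and continuous on $\mathcal K$.

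By monotone convergence, $J\le\lim_NJ_{n,N}$. Since $E$ is not easy, the open sets $\{q:J_{n,N}(q,\theta)>v\}$, for $\theta\in E$ and $N\ge n$, cover $\mathcal K$. Extract a finite subcover, with points $\theta^1,\dots,\theta^m$ and largest horizon $N$. The image of $\mathcal K$ under $q\mapsto(J_{n,N}(q,\theta^j))_{j\le m}$ is compact, convex and disjoint from $(-\infty,v]^m$. A linear functional that strictly separates the two sets has nonnegative coefficients. Normalizing them gives $\lambda$.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
The rule of Lemma~\ref{lem:reduce} has value at most $V$ in every Bayesian environment. It remains to find, for each $v<V$, a Bayesian environment in which all rules have value at least $v$.

By Lemma~\ref{lem:merge} and \eqref{eq:azuma}, a countable union of easy sets is easy. Let $K$ be the complement of the union of all easy open sets. By the Lindel\"of property, $\Theta\setminus K$ is easy. Since $\Theta$ is not easy, $K$ is nonempty. If an open set $O$ meets $K$, then $O\cap K$ is not easy. Otherwise $O\subset(O\cap K)\cup(\Theta\setminus K)$ would be easy, and hence disjoint from $K$.

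Fix a complete metric on $\Theta$. We build a finitely branching tree of open sets $O_s$ that meet $K$, starting with $\Theta$ at the root. For a node $s$ of depth $k-1$, apply Lemma~\ref{lem:finite}(b) to $O_s\cap K$ with $n=k$. This gives a horizon $N_s$, points $\theta_{sj}\in O_s\cap K$ and weights $\lambda_{sj}$. By Lemma~\ref{lem:finite}(a), each $\theta_{sj}$ has an open neighborhood $O_{sj}$, with diameter at most $1/k$ and closure inside $O_s$, such that
\[
J_{k,N_s}(A,\theta)\ge J_{k,N_s}(A,\theta_{sj})-1/k\qquad\text{for all }\theta\in O_{sj}\text{ and all rules }A.
\]

Draw an infinite branch $\omega$ by moving from $s$ to $sj$ with probability $\lambda_{sj}$. By completeness, the sets along $\omega$ have exactly one common point $\theta(\omega)$, and it depends continuously on $\omega$. Thus $(f_{\theta(\omega)},Q_{\theta(\omega)})$ is a Bayesian environment. For any rule $A$ and any node $s$ of depth $k-1$,
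\[
\E\Big[u\Big(\sup_{T\ge k}\frac{\Reg_T(A,F)}{r(T)}\Big)\,\Big|\,\omega\text{ passes through }s\Big]\ge\sum_j\lambda_{sj}J_{k,N_s}(A,\theta_{sj})-\frac1k>v-\frac1k.
\]
Average over $s$ and let $k\to\infty$. Bounded convergence gives $\E\,u(\cL(A,F))\ge v$.\qed

\section{Proofs of Section~\ref{sec:entropy}}

\subsection{Proofs of Lemmas~\ref{lem:count} and~\ref{lem:coins}}
For Lemma~\ref{lem:count}, consider the closed $d_T$-balls of radius $\epsilon/2$ centered in $\Gamma_T$. For large $T$, those of prior mass below $e^{-2\gamma T}$ have total mass at most $e^{-\gamma T}$. By the Borel--Cantelli lemma, $F$ eventually avoids them. If $F$ lies in one of the other balls, that ball is contained in the $\epsilon$-ball around $F$, and so $e_T(\epsilon)\le2\gamma T$.

For Lemma~\ref{lem:coins}, suppose $n_T>4\epsilon T$. A draw from the prior within distance $\epsilon$ of $F$ disagrees with $F$ on at most $n_T/4$ visited sets. By Hoeffding's inequality, this has probability at most $e^{-n_T/8}$. The second claim holds because agreement on all visited sets has probability $2^{-n_T}$.\qed

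\subsection{Proof of Theorem~\ref{thm:entropy}}
Clearly (i) implies (iii).

\emph{(ii) implies (i).} Let $\cP$ consist of the law of $\X$. In any Bayesian environment, $\omega$ is then independent of $\X$. Apply Lemma~\ref{lem:ew} to the experts $f_{\omega'}$, with $\nu=\pi$, a constant $\eta$, and $E$ the $\epsilon$-ball around $F$. The loss is $\alpha$-Lipschitz in the prediction, with $\alpha=1$ for the 0-1 and absolute losses. Hence
\[
\bReg_T(A,F)\le\alpha\epsilon T+e_T(\epsilon)/\eta+\eta T/8.
\]
Since $\epsilon$ is arbitrary, SE gives $\cL(A,F)\le\eta/8$ almost surely. Since $\eta$ is arbitrary, the right side of \eqref{eq:minimax} is $0$ for $u(x)=\min(x_+,1)$. Theorem~\ref{thm:minimax} now provides a consistent rule.

\emph{(iii) implies (ii).} Let $\Delta(a',a)=\E[\ell(a',\Phi(a,U))-\ell(a,\Phi(a,U))]$. This function is continuous, and it is positive for $a'\ne a$:
\begin{itemize}
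\item for the 0-1 loss, it equals $\mathbf 1\{a'\ne a\}$;
\item for the absolute loss, it equals $(a'-a)^2/2$;
\item for $\alpha>1$, the risk $a'\mapsto(1-b(a))a'^\alpha+b(a)(1-a')^\alpha$ is strictly convex, with zero derivative at $a$.
\end{itemize}
The probability $\Pb(\Phi(a',U)\ne\Phi(a,U))$ is also continuous, and it vanishes for $a'=a$. By compactness, for each $\delta>0$ there is $C_\delta$ such that
\begin{equation}\label{eq:calib}
\rho(a',a)+\Pb(\Phi(a',U)\ne\Phi(a,U))\le\delta+C_\delta\Delta(a',a)\qquad\text{for all }a,a'.
\end{equation}

Take a prior. Draw $\omega$ independently of $\X$, the noise and the seeds, and run the rule from (iii) on $Y_t=\Phi(F(X_t),U_t)$. By Fubini's theorem, $\cL(A,F)\le0$ almost surely. Given $\omega$, $\X$, the seeds and $U_{<t}$, the $t$-th regret increment has mean $\Delta(\hat Y_t,F(X_t))$. The strong law for bounded martingale differences gives $\sum_{t\le T}\Delta(\hat Y_t,F(X_t))=o(T)$.

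Call $t$ a \emph{correction time} if $Y_t\ne\Phi(\hat Y_t,U_t)$. By \eqref{eq:calib} and the same strong law, almost surely $d_T(\hat Y_{\le T},F)\to0$ and there are $o(T)$ correction times up to $T$. At a correction time, $Y_t$ lies in a fixed finite set: the label set in classification, and $\{0,1\}$ in regression. Let $m$ be its size.

Now fix $\X$, the noise and the seeds, so that $\omega$ still has law $\pi$. The correction times up to $T$ and the responses at those times determine $\hat Y_{\le T}$ recursively, because every other response equals $\Phi(\hat Y_t,U_t)$. Given $\gamma>0$, choose $\beta>0$ with $\sum_{j\le\beta T}\binom Tjm^j\le e^{\gamma T}$ for all $T$. Let $\Gamma_T$ be the set of prediction vectors produced by at most $\beta T$ corrections. This set does not depend on $\omega$, and $d_T(F,\Gamma_T)\to0$ almost surely. Lemma~\ref{lem:count} gives $\limsup_Te_T(\epsilon)/T\le2\gamma$. Let $\gamma\to0$ along a sequence.\qed

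\subsection{Proof of Corollary~\ref{cor:mix}}
For (a), fix a sample path on which the covering numbers are subexponential. Apply Lemma~\ref{lem:count} with $\Gamma_T$ a minimal $\epsilon/2$-cover of $\cF$ and any $\gamma>0$. This gives SE.

For (b), let $G_\pi$ be the Borel set of instance sequences along which $e_T(1/k)=o(T)$ for all $k$, $\pi$-almost surely. Condition SE says that $P(G_\pi)=1$ for every prior, and this property passes to the mixture $P=\int P_\lambda\,d\Lambda$. By Theorems~\ref{thm:entropy} and~\ref{thm:minimax}, some mixed rule $A$ is consistent under $P$.

Fix $f\in\cF$. Let $N_f$ be the analytic set of instance sequences for which some response sequence gives $\bar\cL(A,f)>0$. The Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec95} selects such responses as a universally measurable function of the instances. These are valid adversarial responses, so $P(N_f)=0$. Hence $P_\lambda(N_f)=0$ for $\Lambda$-a.e.\ $\lambda$, and \eqref{eq:azuma} completes the proof.\qed

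\section{Proofs of Section~\ref{sec:optimistic}}

\subsection{Proof of Lemma~\ref{lem:bps}}
For $s\in\{0,1\}^\N$, expert $s$ runs $B$ with its own earlier outputs as responses, and flips the prediction of $B$ when $s_t=1$. Suppose that $B$ makes $n_T=o(T)$ mistakes on the labels $f(x_t)$. The experts that flip exactly at these mistakes up to time $T$ output $f(x_t)$ for all $t\le T$. When the $s_t$ are i.i.d.\ Bernoulli with parameter $1/k\le1/2$, these experts have mass at least $k^{-n_T}e^{-2T/k}$. Lemma~\ref{lem:ew} with $\eta_t=k^{-1/2}$ gives a rule with $\bar\cL\le3/\sqrt k$. Merge these rules over $k$ by Lemma~\ref{lem:merge}.\qed

\subsection{Proof of Lemma~\ref{lem:replay}}
Since $\cX$ is countable, process laws form a Polish space under $D$, and mixed rules form a countable product of intervals. The expectation in \eqref{eq:uniform} is a supremum of continuous functions of $(P,B,g)$. Its supremum over $g$ is therefore lower semicontinuous in $(P,B)$, so \eqref{eq:uniform} defines a Borel set of pairs. Its projection $\cU$ contains the constant processes and is analytic. Condition \eqref{eq:uniform} implies statement (iii) of Theorem~\ref{thm:entropy}, so $\cU\subset\solar(\cF)$.

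\emph{Step 1: the rule.} Let the mixed rule $A$ be consistent on $\cU$, and fix $x_0\in\cX$. Take a finite labeled history $h$, an integer $m\ge0$ with $2^{m+1}\ge|h|$, and a sequence $(b_i)$ of independent fair bits. The \emph{$(h,m)$-replay} of data $(\X,\Y)$ is the history of length $2^{m+2}$ that consists of:
\begin{itemize}
\item the history $h$, followed by the instance $x_0$ until time $2^{m+1}$;
\item the instances $X_1,\dots,X_{2^m}$;
\item the pairs $(X_t,Y_t)$ for $2^m<t\le2^{m+1}$, which form its \emph{last quarter}.
\end{itemize}
At each replay time $i$ after $h$ and before the last quarter, the response is $b_i$.

The rule $A^h$ draws $(b_i)$ from its first seed. At time $t\in(2^m,2^{m+1}]$, it predicts as $A$ does at the corresponding time in the last quarter of the $(h,m)$-replay. At the finitely many other times, it predicts $0$. Merge the countably many rules $A^h$ into $A^*$ by Lemma~\ref{lem:merge}. We show that $A^*$ is optimistically universal.

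\emph{Step 2: bad scales.} Suppose not. Then there are a learnable process, responses, $f\in\cF$ and $\delta>0$ such that the event $\bar\cL(A^*,f)>2\delta$ has positive probability. Let $B$ be a mixed rule consistent under this process. From now on, draw the data conditionally on this event, independently of all bits and seeds. We still have $M_T(B,g)=o(T)$ almost surely for each $g\in\cF$.

Fix $h$. By Lemma~\ref{lem:merge}, $\cL(A^h,f)>2\delta$ almost surely. Hence, for infinitely many $m$, the mean regret that $A$ accumulates within the last quarter of the $(h,m)$-replay reaches $\delta2^m$ at some time. Otherwise, summing over $m$ and using \eqref{eq:azuma} conditionally on the bits would give $\Reg_T(A^h,f)\le2\delta T+o(T)$.

On the rounds labeled by fair bits, both $A$ and $f$ have conditional expected loss $1/2$. By Azuma's inequality and the Borel--Cantelli lemma, the mean regret over the first three quarters is $o(2^m)$ in absolute value, almost surely. Call $m$ \emph{bad for $h$} if the total mean regret of $A$ against $f$ on the $(h,m)$-replay reaches $\delta2^{m-1}$ during the last quarter. We have shown that there are almost surely infinitely many bad scales $m_1<m_2<\cdots$.

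Define
\[
\psi^h_j(g)=\E\big[2^{-m_j}M_{2^{m_j+1}}(B,g)\big]\in[0,2].
\]
For each outcome, the integrand depends on finitely many values of $g$. By bounded convergence, $\psi_j^h$ is continuous and tends to $0$ pointwise on $\cF$ as $j\to\infty$. It therefore tends to $0$ weakly in $C(\cF_k)$ for every $k$. By Mazur's lemma, there is a finitely supported probability $\lambda^{h,k}$ with $\sum_j\lambda_j^{h,k}\psi_j^h\le2^{-k}$ on $\cF_k$.

\emph{Step 3: a process in $\cU$ on which $A$ fails.} Let $h_0$ be empty. Given $h_{k-1}$, draw fresh data and bits, and an independent index $j\sim\lambda^{h_{k-1},k}$. Let $m(k)$ be the $j$-th bad scale for $h_{k-1}$, and let $h_k$ be the $(h_{k-1},m(k))$-replay. Each $h_k$ properly extends $h_{k-1}$, so these histories define a process $(\X',\Y')$. On it, $\bReg_T(A,f)\ge\delta T/8$ infinitely often.

It remains to show that $\X'\in\cU$. Let $B'$ restart $B$ after each power of two, except that it repeats the recorded label whenever $x_0$ reappears. Every instance other than $x_0$ occurs in one of the intervals $(2^{m(k)+1},2^{m(k)+2}]$. That interval contains exactly the first $2^{m(k)+1}$ instances drawn at stage $k$. Let $2^{m(k)}Z_k(g)$ be the mean number of mistakes of $B$ on them under the labels $g$. Then $Z_k(g)\le2$, and $\E Z_k(g)\le2^{-k}$ for $g\in\cF_k$. Moreover,
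\[
\sup_{T\ge n}\frac{M_T(B',g)}T\le\frac1n+\sum_{k\ge1}Z_k(g)\min\Big(1,\frac{2^{m(k)}}n\Big).
\]
For $g\in\cF_i$, the $k$-th summand has expectation at most $2\,\E\min(1,2^{m(k)}/n)$, which tends to $0$ as $n\to\infty$. For $k\ge i$, this expectation is also at most $2^{-k}$. Neither bound depends on $g$, so dominated convergence gives \eqref{eq:uniform}. This contradicts the consistency of $A$ on $\cU$.\qed

\subsection{Proof of Theorem~\ref{thm:causal}}
Suppose first that one rule is consistent under all processes of a family $\cP$, analytic or not. In any Bayesian environment, run it on the labels $F(X_t)$. It makes $o(T)$ mistakes almost surely. Given its observations and seeds, it errs at time $t$ with probability at least $\min(p_t,1-p_t)$. The martingale strong law gives $\sum_{t\le T}\min(p_t,1-p_t)=o(T)$. By concavity of $H$, CE follows. This proves necessity in both (a) and (b).

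For sufficiency in (a), take a Bayesian environment. On the labels $F(X_t)$, the deterministic rule $\mathbf 1\{p_t>1/2\}$ has conditional error probability $\min(p_t,1-p_t)\le H(p_t)$. By CE and the strong law, it makes $o(T)$ mistakes almost surely. Lemma~\ref{lem:bps} turns it into a rule with $\cL(A,F)\le0$ almost surely on the actual responses. Theorem~\ref{thm:minimax} then gives a mixed rule consistent on all of $\cP$.

For sufficiency in (b), CE for $\solar(\cF)$ implies CE for its analytic subfamily $\cU$. Apply (a) and then Lemma~\ref{lem:replay}.\qed

\subsection{Proof of Theorem~\ref{thm:zfc}}
We use the class $\cF^\star$ of Section~\ref{sec:class}. For $z\in C$, the deterministic process $x^z$ is learnable. Indeed, every $g\in\cF^\star$ other than $f_z$ vanishes on $\cT$ outside a branch different from $\cT_z$, and so is nonzero at only finitely many $x^z_t$. Merging the two predictors $f_z$ and $0$ gives a consistent rule.

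(a) Suppose that every real is constructible, so that each $\sigma$ has some $\tau$ with $z=(\sigma,\tau)\in C$. Suppose that a rule is consistent for noiseless responses under all learnable processes. On $(x^z_t,\sigma_t)_{t\ge1}$, its expected number of mistakes is $o(T)$, by bounded convergence.

Let $a_t$ be its more likely prediction at time $t$, with ties broken towards $0$. This is a fixed function of $(\sigma_{<t},\tau_{\le\lfloor\sqrt t\rfloor})$. Whenever $a_t\ne\sigma_t$, the rule errs with probability at least $1/2$, so there are $o(T)$ such times up to $T$. These times and $\tau_{\le\lfloor\sqrt T\rfloor}$ determine $\sigma_{\le T}$ recursively.

Let $\Gamma_T$ be the set of words obtained in this way from any prefix of $\tau$ and at most $T/4$ such times. Then
\[
|\Gamma_T|\le2^{\sqrt T}\sum_{j\le T/4}\binom Tj\le2^{\sqrt T+0.82T}.
\]
We have shown that every $\sigma$ satisfies $\sigma_{\le T}\in\Gamma_T$ for all large $T$. By the Borel--Cantelli lemma, this fails almost surely for a uniformly random $\sigma$, a contradiction.

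(b) Suppose that only countably many reals are constructible, so that $C$ is countable. Let $B$ predict $0$ at a new instance and the recorded label at an old one. Merge the rule that Lemma~\ref{lem:bps} builds from $B$ with the predictors $f_z$, $z\in C$. The resulting rule competes with each of these $f_z$ on all data.

Let $\X$ be learnable, and let $g\in\cF^\star$ be any other comparator. Then $g$ vanishes outside $\N\cup\cT_z$ for some $z\notin C$. Choose $w$ with $(z,w)\in W$, and consider two priors on $\cF^\star$. The first has independent fair labels on $\N$ and vanishes on $\cT$. The second has independent fair labels on $\cT_z$, equals $c(z,w)$ on $\N$, and vanishes elsewhere.

By Theorem~\ref{thm:entropy} and Lemma~\ref{lem:coins} applied to these priors, $\X$ almost surely visits $o(T)$ distinct points of $\N\cup\cT_z$ by time $T$. On the labels $g(X_t)$, the rule $B$ errs only at first visits to such points. By Lemmas~\ref{lem:bps} and~\ref{lem:merge}, the merged rule has $\cL\le0$ against $g$ almost surely, for all adversarial responses. It is therefore optimistically universal.

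Finally, the hypothesis of (a) holds in $L$. The hypothesis of (b) holds in the forcing extension of $L$ that collapses $\omega_1^L$ to a countable ordinal, because $L$ satisfies the continuum hypothesis \cite[Ch.~13--15]{Jec03}. Both hypotheses are thus consistent with ZFC if ZFC is consistent.\qed

\end{document}
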